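\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{0.96\textwidth}\setlength{\parskip}{4pt}#1\end{minipage}}\end{center}}

\begin{document}
\title{The optimal complexity of Newton-type methods for systems of monotone inclusions and equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of approximating a common zero of $m$ operators $A_i+B_i$. Each $A_i$ is monotone and has a Lipschitz derivative of order $p-1$, with $p\ge2$, and each $B_i$ is a known maximal monotone operator. The dimension is unrestricted. One oracle call evaluates all the $A_i$ and their derivatives at one point, and other computations are free. For every fixed $m\ge2$ and small tolerances, we determine the optimal number of calls up to a constant factor. For $p=2$ and $B_i=0$, under a relation between the tolerances, we also determine the best bound that is independent of $m$. In particular, consider monotone equations with $M$-Lipschitz operators, $L$-Lipschitz Jacobians and a solution within distance $D$, where $M\ge2LD$. Making all residuals at most $\eps$ takes $\Theta(\eps^{-4/5})$ calls for fixed $m\ge2$, and $\Theta(\eps^{-6/5})$ calls in the worst case over $m$. The known exponent for one equation is $2/5$. The exponent $6/5$ is attained by a hyperplane projection method. The lower bounds hold for randomized methods, and the one with exponent $6/5$ uses a number of equations at least exponential in the number of calls.
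\end{abstract}

\section{Introduction}

We begin with notation. All spaces are Euclidean, with inner product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$, and $B[x,r]$ is the closed ball with center $x$ and radius $r$. For a nonempty closed convex set $X$, we write $P_X$ for the projection onto $X$ and $N_X$ for its normal cone. An operator $T$ is monotone if $\la u-v,x-y\ra\ge0$ whenever $u\in T(x)$ and $v\in T(y)$. The $j$th derivative of a map $A$ is $\nabla^jA$, measured in the operator norm. Throughout, $p\ge2$ is an integer and
\[
s:=\frac{3p-1}{2}.
\]
The letters $c$ and $C$ denote positive constants that depend only on $p$ and may change from line to line.

Let $\II=\{1,\dots,m\}$. We consider the system of inclusions
\begin{equation}\label{problem}
\text{find } x\in\RR^n \text{ such that } 0\in(A_i+B_i)(x)\ \text{ for all } i\in\II,
\end{equation}
under the following assumptions.
\begin{itemize}
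\item[(H1)] Each $A_i:\RR^n\to\RR^n$ is monotone, $\nabla^{p-1}A_i$ is $L$-Lipschitz, and each $B_i$ is maximal monotone.
\item[(H2)] Problem \eqref{problem} has a solution $x^*$ with $\|x^0-x^*\|\le D$, where $x^0$ is given.
\end{itemize}
A point $x$ is a \emph{$(\delta,\eps)$-solution} if for every $i\in\II$ there are $y_i$ and $v_i$ with
\[
v_i\in(A_i+B_i)(y_i),\qquad \|y_i-x\|\le\delta,\qquad \|v_i\|\le\eps .
\]
For example, if $B_i=0$ and $A_i$ is $M$-Lipschitz, an $(\eps/M,\eps)$-solution satisfies $\|A_i(x)\|\le2\eps$.

A method knows $x^0,L,D,\delta,\eps$ and the operators $B_i$. It learns about the $A_i$ through an oracle: a \emph{call} at $x$ returns $A_i(x),\dots,\nabla^{p-1}A_i(x)$ for all $i\in\II$. Auxiliary problems that involve only known data are solved exactly and at no cost. Let $\cN_m(\delta,\eps)$ be the least $N$ such that, in every dimension, some possibly randomized method makes at most $N$ calls and returns a $(\delta,\eps)$-solution with probability at least $1/2$ on every instance. Put $\cN_\infty:=\sup_m\cN_m$.

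Systems of variational inequalities were studied in \cite{konnov,cgrs}. D\'iaz Mill\'an \cite{dm}, building on \cite{bd,is}, solved \eqref{problem} by forward-backward steps, a linesearch and projections onto separating halfspaces. That work proves convergence without Lipschitz continuity and gives no rate. For one inclusion the complexity is now understood. Monteiro and Svaiter \cite{ms} analyzed a Newton proximal extragradient method, and Jiang and Yoon \cite{jy} showed that the optimal exponent of $LD^p/\eps$ for deterministic methods is $2/(3p-1)$. See \cite{zhang} for variational inequalities. These results do not settle \eqref{problem}, since approximate solutions of the separate inclusions may be far apart. We are not aware of earlier higher-order complexity bounds for \eqref{problem}.

We prove two results. First, for every fixed $m\ge2$, if $\delta\le cD$ and $\eps\le cLD^p$, then
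\begin{equation}\label{main1}
\cN_m(\delta,\eps)\asymp\Big(\frac{LD^{p+1}}{\delta\eps}\Big)^{2/(3p-1)},
\end{equation}
with constants depending on $p$ and $m$. Second, for $p=2$ and $B_i=0$, if $\eps\le cLD^2$ and $\delta\le\eps/(LD)$, then
\begin{equation}\label{main2}
\cN_\infty(\delta,\eps)\asymp\frac{LD^2}{\eps}\Big(\frac{\eps}{L\delta^2}\Big)^{1/5},
\end{equation}
with absolute constants. Thus, when $\delta=\eps/M$ with $M\ge LD$, second-order methods for equations have three different optimal exponents of $1/\eps$:
\begin{center}
\begin{tabular}{ccc}
one equation \cite{jy} & fixed $m\ge2$ & unrestricted $m$\\ \hline
$2/5$ & $4/5$ & $6/5$
\end{tabular}
\end{center}
It also follows that two equations, unlike one, cannot be solved to residual $\eps$ in a number of calls depending only on $L$, $D$ and $\eps$. The lower bound in \eqref{main2} uses a very large $m$, and it uses that a call evaluates all operators at the same point.

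The upper bound in \eqref{main1} is a reduction to one inclusion. For \eqref{main2} we give a projection method in the spirit of \cite{dm}: when the linearized system has no approximate solution in a ball, a dual certificate defines a single monotone problem, whose solution cuts off that ball. For the lower bounds, we first show that two equations can force a method to \emph{locate} the zero of a badly conditioned operator. We then build a family of operators in which one informative member is hidden among many decoys. It forces a method to solve many such location problems one after another.

\section{Preliminaries}

We recall two standard facts and then introduce the local model used by the algorithms.

\begin{proposition}\label{proj}
If $X$ is closed and convex and $z\in X$, then $\|P_X(x)-z\|^2\le\|x-z\|^2-\|P_X(x)-x\|^2$ for all $x$.
\end{proposition}
\begin{proof} See \cite[Chapter 4]{bc}. \end{proof}

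\begin{proposition}\label{minty}
Let $A:\RR^n\to\RR^n$ be continuous and monotone, and let $B$ be maximal monotone. For all $q\in\RR^n$ and $\lambda>0$, the inclusion $q\in y+\lambda(A+B)(y)$ has exactly one solution. If $X$ is nonempty, compact and convex, then $A+N_X$ has a zero.
\end{proposition}
\begin{proof} See \cite[Chapters 20, 21 and 25]{bc}. \end{proof}

Let $A$ be as in (H1), and let $A_u$ be its Taylor polynomial of degree $p-1$ at $u$. Following the regularization of Nesterov \cite{nesterov}, define
\[
\tilde A_u(y):=A_u(y)+2L\|y-u\|^{p-1}(y-u).
\]

\begin{lemma}\label{model}
The map $\tilde A_u$ is monotone, and $e:=A(y)-\tilde A_u(y)$ satisfies
\[
\|e\|\le3L\|y-u\|^p,\qquad \la e,u-y\ra\ge L\|y-u\|^{p+1}.
\]
\end{lemma}
\begin{proof}
Taylor's formula gives $\|A(y)-A_u(y)\|\le L\|y-u\|^p$, which implies both inequalities. It also gives $\|\nabla A(y)-\nabla A_u(y)\|\le L\|y-u\|^{p-1}$. The Jacobian of the regularizing term is at least $2L\|y-u\|^{p-1}I$, so $\la\nabla\tilde A_u(y)h,h\ra\ge0$ for all $h$.
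\end{proof}

\section{The Algorithms}

Both of our methods use a routine for a single inclusion $0\in T(x)$, where $T=A+B$ satisfies (H1) and (H2). Its exponent is the one found in \cite{jy,zhang}, and we do not claim it as new. We include the routine because we need a gap estimate and a count without logarithmic factors. It combines anchoring \cite{halpern,jy}, a prescribed stepsize schedule as in \cite{kg}, and an inner loop of projections as in \cite{ss}. Set
\[
\lambda_k:=\frac{k^{s-1}}{27LD^{p-1}},\qquad \Lambda_k:=\sum_{j=1}^k\lambda_j,\qquad \Lambda_0:=0,\qquad \theta_k:=\frac{\lambda_k}{\Lambda_k}.
\]
Since $\sum_{j\le k}j^{s-1}\ge k^s/s$, we have
\begin{equation}\label{steps}
\theta_k\le\frac sk,\qquad \Lambda_k\ge\frac{k^s}{27sLD^{p-1}}.
\end{equation}

\algbox{
\textbf{Conceptual Algorithm A.} Let $N\ge1$ be given.

\textbf{Step 0 (Initialization):} Set $y^0=z^0=x^0$, $v^0=0$ and $k=1$.

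\textbf{Step 1 (Anchoring):} Set $q^k:=(1-\theta_k)y^{k-1}+\theta_kz^{k-1}$ and $u:=q^k$.

\textbf{Step 2 (Inner Loop):} Find $y$ such that
\begin{equation}\label{sub}
0\in y-q^k+\lambda_k\big(\tilde A_u(y)+B(y)-(1-\theta_k)v^{k-1}\big),
\end{equation}
and set $g:=\lambda_k(A(y)-\tilde A_u(y))$. If $\|g\|\le\frac12\|y-q^k\|$, go to Step 3. Otherwise replace $u$ by its projection onto $\{x:\la g,x-y\ra\le0\}$ and repeat Step 2.

\textbf{Step 3 (Iterative Step):} Set
\[
y^k:=y,\qquad v^k:=(1-\theta_k)v^{k-1}+\frac{g-y+q^k}{\lambda_k},\qquad z^k:=x^0-\Lambda_kv^k.
\]
\textbf{Step 4 (Stopping Test):} If $k=N$, return $(y^N,v^N)$. Otherwise increase $k$ by one and go to Step 1.
}

For a fixed number of inclusions we work in $(\RR^n)^m$. For $\mathbf y=(y_1,\dots,y_m)$ write $\bar y=\frac1m\sum_iy_i$.

\algbox{
\textbf{Variant A.1.} Apply Algorithm A to
\[
\mathbf A(\mathbf y):=\Big(A_i(y_i)+\frac{\eps}{2\delta}(y_i-\bar y)\Big)_{i\in\II},\qquad \mathbf B(\mathbf y):=\prod_{i\in\II}B_i(y_i),
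\]
from $(x^0,\dots,x^0)$, with $\sqrt mD$ in place of $D$ and
$N=\big\lceil\big(108\,s\,m^{(p+1)/2}LD^{p+1}/(\delta\eps)\big)^{1/s}\big\rceil$.
Return the mean of the components of $\mathbf y^N$.
}

The second method is for $p=2$ and $B_i=0$, and its cost does not depend on $m$.

\algbox{
\textbf{Conceptual Algorithm B.} Let $r:=\frac18\sqrt{\eps/L}$.

\textbf{Step 0 (Initialization):} Start at $x^0$ with $k=0$.

\textbf{Step 1 (Stopping Test):} Set $X_k:=B[x^k,r]$ and $\ell_i(x):=A_i(x^k)+\nabla A_i(x^k)(x-x^k)$. Solve the convex problem
\begin{equation}\label{lin}
\min\Big\{\max_{i\in\II}\|\ell_i(x-e_i)\|:\ x\in X_k,\ \|e_i\|\le\delta\ \ (i\in\II)\Big\}.
\end{equation}
If its value is at most $\eps/2$, return a minimizing $x$.

\textbf{Step 2 (Certificate):} Otherwise find $w_i\ge0$ with $\sum_iw_i=1$, and unit vectors $n_i$, such that
\begin{equation}\label{cert}
\sum_{i\in\II}w_i\la n_i,\ell_i(x-\delta n_i)\ra\ge\frac\eps2\quad\text{for all }x\in X_k.
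\end{equation}
\textbf{Step 3 (Inner Problem):} Set $F_k(y):=\sum_iw_i\big(A_i(y)-\delta\nabla A_i(x^k)n_i\big)$. Apply Algorithm A to $F_k+N_{X_k}$ from $x^k$, with $r$ in place of $D$ and $N=\lceil(34r/\delta)^{2/5}\rceil$. Let $\bar x^k$ be the point it returns.

\textbf{Step 4 (Projection):} Set
\[
g^k:=\sum_{i\in\II}w_i\big(A_i(\bar x^k)-\delta\nabla A_i(\bar x^k)n_i\big),\qquad H_k:=\Big\{x:\la g^k,\bar x^k-x\ra\ge\frac{\delta\eps}4\Big\},
\]
and $x^{k+1}:=P_{H_k}(x^k)$. Increase $k$ by one and go to Step 1.
}

\section{Convergence Analysis}

\subsection{Analysis of Algorithm A}

By Lemma \ref{model} and Proposition \ref{minty}, the inclusion \eqref{sub} has a unique solution. Write $h^k:=y^k-q^k$.

\begin{proposition}\label{inner}
At iteration $k$ the test in Step 2 fails at most $\frac{81}4k^3\|h^k\|^2/D^2$ times. In particular, the algorithm is well defined. Moreover, $v^k\in T(y^k)$.
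\end{proposition}
\begin{proof}
The operator $G(y):=y-q^k+\lambda_k(T(y)-(1-\theta_k)v^{k-1})$ is $1$-strongly monotone and has a zero $\hat y$. Put $\rho:=\|q^k-\hat y\|$. In every pass $g\in G(y)$. Hence $\|y-\hat y\|\le\|g\|$, and $\hat y$ lies in the halfspace of Step 2.

Consider a pass in which the test fails. Then $g\ne0$, so $y\ne u$. By Lemma \ref{model}, the projection moves $u$ by $\la g,u-y\ra/\|g\|\ge\|y-u\|/3$. Proposition \ref{proj} shows that the sum of $\|y-u\|^2$ over the failed passes is at most $9\rho^2$. In such a pass we also have $\rho\le\|y-q^k\|+\|g\|<3\|g\|$, and therefore
\[
\|y-u\|\le3\rho<9\|g\|\le27\lambda_kL\|y-u\|^p .
\]
This gives $\|y-u\|>Dk^{-3/2}$, so there are at most $9\rho^2k^3/D^2$ failures. In the successful pass, $\rho\le\|h^k\|+\|g\|\le\frac32\|h^k\|$. Finally, $g\in G(y^k)$ means that $v^k\in T(y^k)$.
\end{proof}

\begin{proposition}\label{energy}
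Let $\Phi_k:=\Lambda_k\la v^k,y^k-x^*\ra+\frac12\|z^k-x^*\|^2$. Then $\Phi_k\le\Phi_{k-1}-\frac38\|h^k\|^2/\theta_k^2$ for $k\ge1$.
\end{proposition}
\begin{proof}
Put $b:=v^k-(1-\theta_k)v^{k-1}$. Since $\Lambda_{k-1}=(1-\theta_k)\Lambda_k$, we have $z^k=z^{k-1}-\Lambda_kb$. Also $y^k-z^{k-1}=(1-\theta_k)(y^{k-1}-z^{k-1})+h^k$. Hence
\begin{align*}
\Phi_k-\Phi_{k-1}&=\Lambda_k\la v^k,y^k-z^{k-1}\ra-\Lambda_{k-1}\la v^{k-1},y^{k-1}-z^{k-1}\ra+\tfrac12\Lambda_k^2\|b\|^2\\
&=\Lambda_{k-1}\la v^k-v^{k-1},y^{k-1}-z^{k-1}\ra+\Lambda_k\la v^k,h^k\ra+\tfrac12\Lambda_k^2\|b\|^2 .
\end{align*}
Now $\theta_k(y^{k-1}-z^{k-1})=h^k-(y^k-y^{k-1})$. By monotonicity of $T$, or because $\Lambda_0=0$ when $k=1$, the first term is at most $\Lambda_{k-1}\la v^k-v^{k-1},h^k\ra/\theta_k$. Thus
\[
\Phi_k-\Phi_{k-1}\le\frac{\Lambda_k}{\theta_k}\la b,h^k\ra+\frac12\Lambda_k^2\|b\|^2=\frac{\|\lambda_kb+h^k\|^2-\|h^k\|^2}{2\theta_k^2}.
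\]
The vector $\lambda_kb+h^k$ is the accepted $g$, whose norm is at most $\frac12\|h^k\|$.
\end{proof}

\begin{theorem}\label{single}
Algorithm A makes at most $2(1+27s^2)N$ calls and returns $v^N\in T(y^N)$ with
\[
\la v^N,y^N-x^*\ra\le\frac{14sLD^{p+1}}{N^s},\qquad \|v^N\|\le\frac{54sLD^p}{N^s}.
\]
\end{theorem}
\begin{proof}
Both terms of $\Phi_N$ are nonnegative, and $\Phi_0\le D^2/2$. Hence $\la v^N,y^N-x^*\ra\le D^2/(2\Lambda_N)$ and $\Lambda_N\|v^N\|=\|z^N-x^0\|\le2D$. The two estimates follow from \eqref{steps}. Proposition \ref{energy} and \eqref{steps} also give $\sum_kk^2\|h^k\|^2\le\frac43s^2D^2$. By Proposition \ref{inner}, there are at most $27s^2N$ failed passes in total. Every pass uses two calls.
\end{proof}

\subsection{Analysis of Variant A.1}

\begin{theorem}\label{upper1}
Assume \textup{(H1)}, \textup{(H2)}, $\delta\le D$ and $\eps\le LD^p$. Variant A.1 returns a $(\delta,\eps)$-solution after at most
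\[
Cm\Big(\frac{m^{(p+1)/2}LD^{p+1}}{\delta\eps}\Big)^{2/(3p-1)}
\]
calls.
\end{theorem}
\begin{proof}
The pair $(\mathbf A,\mathbf B)$ satisfies (H1) with the same $L$, and $\mathbf x^*=(x^*,\dots,x^*)$ is a zero of $\mathbf A+\mathbf B$. One call for $\mathbf A$ costs $m$ calls for the system. The output $(\mathbf y,\mathbf v)$ of Algorithm A has the form $\mathbf v=(v_i+\frac\eps{2\delta}(y_i-\bar y))_i$, with $v_i\in(A_i+B_i)(y_i)$. Since $\la v_i,y_i-x^*\ra\ge0$, Theorem \ref{single} gives
\[
\frac\eps{2\delta}\sum_{i\in\II}\|y_i-\bar y\|^2\le\la\mathbf v,\mathbf y-\mathbf x^*\ra\le\frac{\delta\eps}2,\qquad\|\mathbf v\|\le\frac\eps2 .
\]
Therefore $\|y_i-\bar y\|\le\delta$ and $\|v_i\|\le\eps$ for all $i$.
\end{proof}

\subsection{Analysis of Algorithm B}

In this subsection $p=2$, $B_i=0$, $\eps\le LD^2$ and $\delta\le\eps/(8LD)$. Then $\delta\le r\le D$ and $Lr^2=\eps/64$. By Taylor's formula,
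\begin{equation}\label{linerr}
\|A_i(x-e)-\ell_i(x-e)\|\le2Lr^2=\frac\eps{32}\qquad(x\in X_k,\ \|e\|\le\delta).
\end{equation}

\begin{proposition}
If Algorithm B stops, it returns a $(\delta,\eps)$-solution. Otherwise the certificate in Step 2 exists.
\end{proposition}
\begin{proof}
The first claim follows from \eqref{linerr}. The objective in \eqref{lin} is the maximum of $\sum_i\la\nu_i,\ell_i(x-e_i)\ra$ over $\sum_i\|\nu_i\|\le1$. If the value exceeds $\eps/2$, the minimax theorem gives one $\nu$ for which this sum exceeds $\eps/2$ at every feasible point. By homogeneity we may take $\sum_i\|\nu_i\|=1$. Write $\nu_i=w_in_i$ with $w_i=\|\nu_i\|$, and choose $e_i=\delta n_i$.
\end{proof}

\begin{proposition}\label{cut}
If $\|x^k-x^*\|\le D$ and the algorithm does not stop at iteration $k$, then $x^*\in H_k$ and $H_k\cap X_k=\emptyset$.
\end{proposition}
\begin{proof}
The map $F_k$ is monotone and has an $L$-Lipschitz Jacobian, and $F_k+N_{X_k}$ has a zero in $X_k$. By Theorem \ref{single}, $\bar x^k\in X_k$, and $(F_k+N_{X_k})(\bar x^k)$ contains a vector of norm at most $135Lr^2\delta/(34r)\le\delta\eps/(16r)$. Also $\|g^k-F_k(\bar x^k)\|\le Lr\delta$. Thus every $x\in X_k$ satisfies
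\[
\la g^k,\bar x^k-x\ra\le2r\Big(\frac{\delta\eps}{16r}+Lr\delta\Big)=\frac{5\delta\eps}{32}<\frac{\delta\eps}4 .
\]
So $H_k\cap X_k=\emptyset$.

Next put $a_i:=A_i(\bar x^k-\delta n_i)$. Monotonicity gives $\la a_i,\bar x^k-x^*\ra\ge\delta\la a_i,n_i\ra$. By \eqref{cert} and \eqref{linerr},
\[
\Big\la\sum_iw_ia_i,\ \bar x^k-x^*\Big\ra\ge\frac{15}{32}\delta\eps .
\]
Moreover, $\|g^k-\sum_iw_ia_i\|\le L\delta^2/2$ and $\|\bar x^k-x^*\|\le2D$. Since $L\delta^2D\le\delta\eps/8$, we obtain $\la g^k,\bar x^k-x^*\ra\ge\frac{11}{32}\delta\eps$. Hence $x^*\in H_k$.
\end{proof}

\begin{theorem}\label{upper2}
Assume \textup{(H1)} and \textup{(H2)} with $p=2$ and $B_i=0$, and let $\eps\le LD^2$ and $\delta\le\eps/(8LD)$. For every $m$, Algorithm B returns a $(\delta,\eps)$-solution after at most
\[
C\,\frac{LD^2}\eps\Big(\frac\eps{L\delta^2}\Big)^{1/5}
\]
calls.
\end{theorem}
\begin{proof}
By induction, Propositions \ref{cut} and \ref{proj} give $\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-r^2$ until the algorithm stops. There are therefore at most $D^2/r^2$ complete iterations. One call evaluates $F_k$ and its Jacobian at a point, so each iteration uses at most $C(r/\delta)^{2/5}$ calls.
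\end{proof}

\section{Lower Bounds}

By translation and scaling, we assume in the proofs that $x^0=0$, $D=2$ and $L=1$. For a smooth map $G$, put
\[
[G]:=\max_{1\le j\le p}\sup_x\|\nabla^jG(x)\|.
\]
A dot denotes the derivative along an arbitrary direction $\dot x$. Thus $G$ is monotone if and only if $\la\dot G,\dot x\ra\ge0$ at every point and for every direction.

Fix a nondecreasing $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,1]$, $\zeta=1$ on $[2,\infty)$ and $\zeta'\le2$. Its primitive $\varphi(t):=\int_0^t\zeta$ satisfies $(t-2)_+\le\varphi(t)\le(t-1)_+$. On any Euclidean space define
\[
E(x):=\varphi(\|x\|-1)\frac x{\|x\|},\qquad V(x):=x-E(x),\qquad\chi(x):=1-\zeta(\|x\|-3),
\]
with $E(0)=0$. The Jacobian of $E$ is symmetric, with eigenvalues $\zeta(\|x\|-1)$ and $\varphi(\|x\|-1)/\|x\|$. Consequently:
\begin{itemize}
\item $E$ is monotone, vanishes on $B[0,2]$, and satisfies $\la\dot E,\dot x\ra\ge\frac14\|\dot x\|^2$ where $\|x\|\ge4$;
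\item $V$ is nonexpansive, is the identity on $B[0,2]$, and satisfies $\|V(x)\|\le3$;
\item $\chi=1$ on $B[0,4]$, $\chi=0$ outside $B[0,5]$, and $\|\nabla\chi\|\le2$.
\end{itemize}
Also $[E],[V],[\chi]\le C$, independently of the dimension.

Our hard systems have $B_i=0$, and their last variable is a scalar $t$. They all contain the operator
\[
A_0(\cdot,t):=(0,\gamma t),\qquad\gamma:=\eps/\delta .
\]
Every other operator has last component $\gamma t-5\eps\psi$ for some function $\psi$. We will check that it is monotone and that $[A_i-A_0]\le1$. Then (H1) holds, and in the original scale $A_i$ is $(\eps/\delta+LD^{p-1})$-Lipschitz. We use the constant $\eta:=750^2\delta\eps$, which satisfies
\begin{equation}\label{amgm}
\tfrac\eta2a^2+\gamma b^2\ge750\,\eps\,|ab|\qquad(a,b\in\RR).
\end{equation}

\begin{lemma}\label{force}
If a system contains $A_0$ and an operator with last component $\gamma t-5\eps\psi$, then every $(\delta,\eps)$-solution is within distance $\delta$ of a point where $\psi<1$.
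\end{lemma}
\begin{proof}
Within distance $\delta$ of the solution there are a point where $|\gamma t'-5\eps\psi|\le\eps$ and a point where $|\gamma t''|\le\eps$. Since $\gamma|t'-t''|\le2\eps$, we have $\psi\le4/5$ at the first point.
\end{proof}

The next lemma is the usual argument for randomized methods, as in \cite{ws,cdhs}.

\begin{lemma}\label{random}
Consider a random instance and increasing portions $\cD_0,\dots,\cD_N$ of its random data. Suppose that, for each $1\le k\le N$, certain points are declared \emph{$k$-safe}, depending on the instance, so that:
\begin{itemize}
\item[\textup{(a)}] at every $k$-safe point $x$, the oracle's answer equals a fixed function $O_k(x,\cD_k)$;
\item[\textup{(b)}] given $\cD_{k-1}$, every $x$ is $k$-safe with probability at least $1-\frac1{4N}$;
\item[\textup{(c)}] no $N$-safe point is a $(\delta,\eps)$-solution.
\end{itemize}
Then every method making fewer than $N$ calls fails with probability at least $3/4$ on some instance.
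\end{lemma}
\begin{proof}
Fix the method's random seed. We may assume that it makes $N-1$ calls, and we treat its output as an $N$th query. Simulate the method, answering query $k$ by $O_k$. The simulated query $k$ is a function of $\cD_{k-1}$. By (b), with probability at least $3/4$ it is $k$-safe for every $k$. On this event the true run equals the simulated run, by (a) and induction, and it fails by (c). Now average over the seed.
\end{proof}

\subsection{Two equations}

We start from a damped shift whose links are flat near zero. Such shifts are used for a single operator in \cite{jr,jy}. Composing with a bounded map, in order to handle distant queries, follows \cite{cdhs}.

Let $K\ge2$ be even, let $u_1,\dots,u_K\in\RR^d$ be orthonormal, and put $\vartheta:=1-1/K$ and $\sigma:=1/(12K^{3/2})$. For $y\in\RR^d$ and $\omega\in\RR$ define
\begin{equation}\label{chain}
\Pi(y):=\vartheta\sum_{j<K}\sigma\varphi\Big(\frac{\la u_j,V(y)\ra}\sigma\Big)u_{j+1},\qquad
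\Psi(y;\omega):=K\big(y-\Pi(y)\big)-\sqrt K\,\omega\,u_1 .
\end{equation}
The $j$th term of $\Pi$ vanishes near any $y$ with $|\la u_j,V(y)\ra|<\sigma$.

\begin{lemma}\label{shift}
The following hold.
\begin{enumerate}
\item $\la\dot\Psi,\dot y\ra\ge\frac12(\|\dot y\|^2-\dot\omega^2)$.
\item $[\Psi(\cdot;0)]\le CK^s$.
\item $\Psi(\cdot;1)$ has a zero $y^*$ with $\|y^*\|\le1$.
\item If $|\la u_j,V(y)\ra|<\sigma$ for all $j>K/2$, then $\|y-y^*\|>1/9$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The map $\Pi$ is $\vartheta$-Lipschitz and its values are orthogonal to $u_1$. So $e:=\dot\Pi+\dot\omega u_1/\sqrt K$ satisfies $\|e\|^2\le\vartheta^2\|\dot y\|^2+\dot\omega^2/K$. Now use $\la\dot\Psi,\dot y\ra=K\la\dot y-e,\dot y\ra\ge\frac K2(\|\dot y\|^2-\|e\|^2)$.

(ii) Write $\Pi=\Pi_0\circ V$. The map $\Pi_0$ acts coordinatewise, so $\|\nabla^j\Pi_0\|\le C\sigma^{1-j}$ for $1\le j\le p$. The chain rule gives $[\Pi]\le C\sigma^{1-p}$, and $K\sigma^{1-p}\le CK^s$.

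(iii) Let $\xi_1=K^{-1/2}$ and $\xi_{j+1}=\vartheta\sigma\varphi(\xi_j/\sigma)$. Then $\vartheta\xi_j-2\sigma\le\xi_{j+1}\le\xi_j$. Since $\vartheta^{K-1}\ge\exp(-1)$ and $2\sigma K=K^{-1/2}/6$, we have $\frac15K^{-1/2}\le\xi_j\le K^{-1/2}$ for $j\le K$. Take $y^*=\sum_j\xi_ju_j$.

(iv) Since $\sigma\le K^{-1/2}/24$, we have $\|y-y^*\|\ge\|V(y)-y^*\|\ge(\frac15-\frac1{24})/\sqrt2>\frac19$.
\end{proof}

With $y^*$ we associate the functions
\begin{equation}\label{bumps}
\alpha(y):=\zeta(72\|y-y^*\|),\qquad\beta(y):=1-\zeta(18\|y-y^*\|).
\end{equation}
Thus $\alpha(y^*)=0$, and $\alpha=1$ at distance at least $1/36$ from $y^*$. Likewise $\beta=1$ at distance at most $1/18$, and $\beta=0$ at distance at least $1/9$. We have $\|\nabla\alpha\|\le144$, $\|\nabla\beta\|\le36$ and $[\alpha],[\beta]\le C$.

\begin{theorem}\label{lower1}
There is $c>0$ such that, for $m\ge2$, $\delta\le cD$ and $\eps\le cLD^p$,
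\[
\cN_m(\delta,\eps)\ge c\Big(\frac{LD^{p+1}}{\delta\eps}\Big)^{2/(3p-1)}.
\]
This remains true for systems with $B_i=0$ and $(\eps/\delta+LD^{p-1})$-Lipschitz operators $A_i$.
\end{theorem}
\begin{proof}
Use $m-1$ copies of $A_0$, together with
\[
A_1(y,t):=\big(\eta\Psi(y;1),\ \gamma t-5\eps\alpha(y)\big).
\]
By Lemma \ref{shift}(i) and \eqref{amgm}, $A_1$ is monotone. The point $(y^*,0)$ is a common zero. Take $K=2\lfloor(c_1/(\delta\eps))^{1/s}\rfloor$. If $\eps\le c_1$ and $\delta\le1/72$, then $K\ge2$ and
\[
[A_1-A_0]\le C(\eta K^s+\eps)\le Cc_1\le1
\]
for a small enough constant $c_1$.

Choose the frame $u_1,\dots,u_K$ uniformly at random. Let $N=K/2+1$ and $\cD_k=(u_1,\dots,u_k)$. Call $(y,t)$ $k$-safe if $|\la u_j,V(y)\ra|<\sigma$ for all $j\ge k$. Near such a point, only the terms $j<k$ of $\Pi$ survive, and $\alpha=1$ by Lemma \ref{shift}(iv). This gives condition (a) of Lemma \ref{random}.

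Given $\cD_{k-1}$, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-K$. Chebyshev's inequality yields
\begin{equation}\label{cheb}
\Pr\big(|\la u_j,V(y)\ra|\ge\sigma\ \big|\ \cD_{k-1}\big)\le\frac9{\sigma^2(d-K)} .
\end{equation}
So (b) holds for large $d$. By Lemma \ref{force}, a $(\delta,\eps)$-solution satisfies $\|y-y^*\|<\frac1{36}+\delta<\frac19$, which gives (c).
\end{proof}

\subsection{A family of decoys}

To chain many copies of the preceding problem, we need to release the vector $u_1$ of each copy at a prescribed time. This will be done through the parameter $\omega$ in \eqref{chain}.

The basic piece is a link between two scalar variables $a$ and $b$. It has a true version $G$, which pushes $b$ up towards $a$, and a decoy version $U$, which can be switched off at little cost in monotonicity. The two versions agree when $b$ is small.

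\begin{lemma}\label{link}
Let $0<\Delta\le1/16$ and $\tau:=\Delta^8$. There are smooth $\RR^2$-valued maps $U(x;\theta)$ and $G(x)$, and a smooth function $z(x)\in[0,1]$, defined for $x=(a,b)\in\RR^2$ and $\theta\in\RR$, such that:
\begin{enumerate}
\item $G(x)=U(x;0)$ if $b<\tau$;
\item $G(1,1)=U(1,0;1)=U(0,0;0)=0$;
\item $z(1,1)=1$, and $z(x)=0$ if $a-b\ge4\Delta$;
\item $\la\dot U,\dot x\ra\ge-\frac\Delta2\dot\theta^2$;
\item $G$ is monotone, and $\la\dot G,\dot x\ra\ge\dot z^2/\Delta$ where $b\ge1/2$;
\item $[U],[G],[z]\le C\Delta^{-C}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\mu:=\Delta/(4\tau)$, $l_i:=a-i\mu b$ for $i=1,2$, and $\xi:=a-b$. Introduce the nonnegative convex functions $\kappa(b):=\tau\varphi(b/\tau)$ and $f(\xi):=\Delta\varphi(\xi/\Delta-2)$. Define
\begin{gather*}
U(x;\theta):=\Delta^2\sum_{i=1}^2\varphi\Big(\frac{l_i-\theta}\Delta\Big)(1,-i\mu)+80\Delta^{-3}E(x),\qquad z:=1-f'(\xi),\\
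R:=8\Delta^{-2}\big(\kappa f',\ -\kappa f'-\kappa'f\big),\qquad G:=U(\cdot;0)+\chi R .
\end{gather*}
Items (i)--(iii) and (vi) follow from the formulas. For (iv), the $i$th summand of $U$ contributes $\Delta\zeta((l_i-\theta)/\Delta)(\dot l_i-\dot\theta)\dot l_i\ge-\Delta\dot\theta^2/4$, and $E$ is monotone.

For (v), the mixed terms in $\la\dot R,\dot x\ra$ cancel, and we get
\begin{align*}
\la\dot G,\dot x\ra={}&\Big(\Delta\sum_{i=1}^2\zeta(l_i/\Delta)\dot l_i^2-8\Delta^{-2}\chi\kappa''f\,\dot b^2\Big)\\
&+\Big(80\Delta^{-3}\la\dot E,\dot x\ra+\dot\chi\la R,\dot x\ra\Big)+8\Delta^{-2}\chi\kappa f''\dot\xi^2 .
\end{align*}
We show that each of the three terms is nonnegative. This is clear for the last one.

If $\chi\kappa''f\ne0$, then $\tau\le b\le2\tau$ and $3\Delta\le\xi\le5$. Hence $l_1,l_2\ge3\Delta-4\mu\tau=2\Delta$. Also $\dot l_1^2+\dot l_2^2\ge\mu^2\dot b^2/2$, $\kappa''\le2/\tau$ and $f\le5$. The first term is therefore at least
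\[
\Big(\frac{\Delta^3}{32\tau^2}-\frac{80}{\Delta^2\tau}\Big)\dot b^2\ge0,
\]
because $\tau\le\Delta^5/4096$. If $\chi\kappa''f=0$, the first term is clearly nonnegative.

Where $\|x\|\le4$, the second term is nonnegative because $\dot\chi=0$. On $B[0,5]$ we have $\kappa f'\le5$ and $\kappa'f\le5$, so $\|R\|\le96\Delta^{-2}\le6\Delta^{-3}$. Thus, where $\|x\|\ge4$, the second term is at least $8\Delta^{-3}\|\dot x\|^2$. This proves that $G$ is monotone.

Finally, $\dot z=-f''\dot\xi$ and $0\le f''\le2/\Delta$, so
\[
\dot z^2/\Delta\le2\Delta^{-2}f''\dot\xi^2\le8\Delta^{-3}\|\dot x\|^2 .
\]
If $\|x\|\ge4$, the second term dominates this quantity. If $\|x\|\le4$ and $b\ge1/2$, the third term does, since $\chi=1$ and $\kappa\ge1/4$.
\end{proof}

We now arrange the links along a tree of logarithmic depth. Given integers $N,n_0\ge1$, let $\mathbb W=\{1,\dots,n_0\}^N$ be the set of words of length $N$, and write $w|j$ for the prefix of $w$ of length $j$. Let $\mathbb X$ be the Euclidean space with one coordinate $X_{w|j}$ for each distinct nonempty prefix.

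\begin{proposition}\label{clock}
There are smooth maps $Z_{w,k}:\mathbb X\to\mathbb X$ and $\omega_{w,k}:\mathbb X\to[0,1]$, for $w\in\mathbb W$ and $0\le k\le N$, points $X^w\in B[0,1]$, and a number $\tau_*>0$ depending only on $N$, with the following properties.
\begin{enumerate}
\item $\la\dot Z_{w,k},\dot X\ra\ge\dot\omega_{w,j}^2$ for all $j\le k$.
\item $[Z_{w,k}]\le CN^{(p+1)/2}$ and $[\omega_{w,k}]\le CN^{p/2}$.
\item If the longest common prefix of $w$ and $w^*$ has length $k$, then $Z_{w,k}(X^{w^*})=0$ and $\omega_{w,j}(X^{w^*})=1$ for all $j\le k$.
\item Let $1\le k\le k'\le N$. Suppose that $\|X\|>5$, or that $X_{w|j}<\tau_*$ for $k\le j\le k'$. Then $Z_{w,k'}=Z_{w,k}$ and $\omega_{w,k'}=0$ near $X$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{The tree.} For $1\le j\le N$, let the height $h(j)$ be the largest $h$ such that $2^h$ divides $j$, and let the parent of $j$ be $\pi(j):=j-2^{h(j)}$. The path of $k$ consists of the nonzero numbers among $k,\pi(k),\pi(\pi(k)),\dots$. Heights increase strictly along a path. The intervals $[\pi(j),j]$ belonging to indices of a given height are disjoint. Call $j$ \emph{pending at $k$} if $\pi(j)\le k<j$. At most one index of each height is pending at $k$.

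Apply Lemma \ref{link} with $\Delta_j:=\frac1{16}(h(j)+1)^{-2}$ to obtain $\tau_j,U_j,G_j,z_j$. The $\Delta_j$ sum to less than $1/8$ along any path, and also over the indices pending at any $k$. Regard these maps as maps on $\RR^N$ that act on the coordinates $(a,b)=(x_{\pi(j)},x_j)$. Here $x_0\equiv1$, and the component along $x_0$ is discarded. Define
\begin{gather*}
\Omega_k(x):=\prod_{j\text{ on the path of }k}z_j(x),\qquad\Omega_0:=1,\\
S_k(x):=\sum_{j\le k}G_j(x)+\sum_{j\text{ pending at }k}U_j\big(x;\Omega_k(x)\big)+\sum_{j:\,\pi(j)>k}U_j(x;0).
\end{gather*}
Let $\mathbf 1_k$ be the vector with $k$ ones followed by zeros. Lemma \ref{link}(ii) and (iii) give
\begin{equation}\label{zeros}
S_k(\mathbf 1_k)=0,\qquad\Omega_i(\mathbf 1_k)=1\quad(i\le k).
\end{equation}

If $\Omega_i(x)>0$, then $x_{\pi(j)}-x_j<4\Delta_j$ along the path of $i$, and therefore
\begin{equation}\label{half}
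x_j>1/2\quad\text{for every $j$ on the path of $i$.}
\end{equation}
At such a point, for $i\le k$, the Cauchy--Schwarz inequality and Lemma \ref{link}(v) give
\[
\dot\Omega_i^2\le\frac18\sum_{j\text{ on the path of }i}\frac{\dot z_j^2}{\Delta_j}\le\frac18\sum_{j\le k}\la\dot G_j,\dot x\ra .
\]
Where $\Omega_i=0$ we have $\dot\Omega_i=0$, because $\Omega_i\ge0$. So the inequality between the outer terms holds everywhere. By Lemma \ref{link}(iv), the pending links contribute at least $-\dot\Omega_k^2/16$ to $\la\dot S_k,\dot x\ra$, and the last sum in $S_k$ is monotone. Hence
\begin{equation}\label{curv}
\la\dot S_k,\dot x\ra\ge7\max_{i\le k}\dot\Omega_i^2 .
\end{equation}

\emph{Scaling.} Put $\rho:=(5N)^{-1/2}$, $\rho_j:=2^{h(j)/3}\rho$ and $\tau_*:=\min_j\rho_j\tau_j$. At most $2^{-h}N$ indices have height $h$, so $\sum_j\rho_j^2\le\frac15\sum_h2^{-h/3}\le1$. Let $X^w$ have coordinate $\rho_j$ at $w|j$ for each $j$, and all other coordinates zero. Define the linear map $Q_wX:=(X_{w|j}/\rho_j)_{j\le N}$, and set
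\[
\tilde Z:=Q_w^{\top}\circ S_k\circ Q_w,\qquad\tilde\omega_i:=\Omega_i\circ Q_w .
\]

Let $1\le\nu\le p$. Since $\rho_{\pi(j)}\ge\rho_j$ when $\pi(j)\ne0$, an index $j$ of height $h$ satisfies
\[
\|\nabla^\nu(z_j\circ Q_w)\|\le C(h+1)^C2^{-h/3}\rho^{-\nu}.
\]
These bounds are summable over $h$, and the factors lie in $[0,1]$. The product rule gives $\|\nabla^\nu\tilde\omega_i\|\le C\rho^{-\nu}$.

By the chain rule, the term of $\tilde Z$ coming from any one link of height $h$, pending or not, has $\nu$th derivative of norm at most $C(h+1)^C2^{-h/3}\rho^{-\nu-1}$. The factor $2^{-h/3}/\rho$ comes from $Q_w^\top$. The links of height $h$ that are not pending act on disjoint pairs of coordinates, so their sum obeys the same bound. At most one further link of that height is pending. Summing over $h$ gives $\|\nabla^\nu\tilde Z\|\le C\rho^{-\nu-1}$. By \eqref{zeros}, $\tilde Z$ has a zero in the unit ball. So $\|\tilde Z\|\le\Gamma$ on $B[0,5]$, where $\Gamma=CN$ is independent of $w$ and $k$.

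\emph{Cutoff.} Define
\[
Z_{w,k}:=\chi\tilde Z+(8\Gamma+32)E,\qquad\omega_{w,i}:=\chi\tilde\omega_i .
\]
Item (ii) follows from the preceding bounds. Let $\iota$ be the indicator of $\{\|X\|\ge4\}$. By \eqref{curv}, for $i\le k$,
\[
\la\dot Z_{w,k},\dot X\ra\ge7\chi\dot{\tilde\omega}_i^2+8\iota\|\dot X\|^2\ge2\chi^2\dot{\tilde\omega}_i^2+2\dot\chi^2\ge\dot\omega_{w,i}^2,
\]
which is (i). In the situation of (iii) we have $Q_wX^{w^*}=\mathbf 1_k$, so \eqref{zeros} applies.

Item (iv) is clear if $\|X\|>5$. Otherwise $x=Q_wX$ satisfies $x_j<\tau_j$ for $k\le j\le k'$. Near $x$, \eqref{half} gives $\Omega_k=\Omega_{k'}=0$, and Lemma \ref{link}(i) gives $G_j=U_j(\cdot;0)$ for these $j$. Thus $S_k=S_{k'}$ near $x$.
\end{proof}

\subsection{Many equations}

\begin{theorem}\label{lower2}
There is $c>0$ such that, for $\eps\le cLD^p$ and $\delta\le(\eps/L)^{1/p}$,
\[
\cN_\infty(\delta,\eps)\ge c\Big(\frac{LD^p}\eps\Big)^{2/p}\Big(\frac\eps{L\delta^p}\Big)^{\frac2{p(3p-1)}} .
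\]
This remains true for systems with $B_i=0$ and $(\eps/\delta+LD^{p-1})$-Lipschitz operators $A_i$.
\end{theorem}
\begin{proof}
Let $c_1\le72^{-p}$ be a small constant, and assume $\eps\le c_1$. Put
\[
r:=(\eps/c_1)^{1/p},\qquad J:=\lfloor r^{-2}\rfloor,\qquad K:=2\lfloor(r/\delta)^{1/s}\rfloor,\qquad N:=JK/2 .
\]
Then $72\delta\le r\le1$ and $N\ge\frac14r^{-2}(r/\delta)^{1/s}$. It suffices to show that $N$ calls are necessary.

\emph{The system.} There are $J$ stages $l=0,\dots,J-1$, with starting times $k_l:=lK/2$. Choose a word $w^*\in\mathbb W$ uniformly at random. Independently, choose for each stage a uniformly random orthonormal frame $u_{l,1},\dots,u_{l,K}$ in $\RR^d$. It defines $\Pi_l,\Psi_l,y_l^*,\alpha_l,\beta_l$ as in \eqref{chain} and \eqref{bumps}. Let $k(w)$ be the length of the longest common prefix of $w$ and $w^*$.

The variables are $X\in\mathbb X$, the scalar $t$, and one block $Y_v\in\RR^d$ for every word $v$ whose length is one of $k_0,\dots,k_{J-1}$, including the empty word. Write $y_{w,l}:=Y_{w|k_l}/r$. Define
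\[
(\Psi_{w,l},\psi_{w,l}):=
\begin{cases}
\big(\Psi_l(y_{w,l};\omega_{w,k_l}(X)),\ \beta_{l-1}(y_{w,l-1})\,\alpha_l(y_{w,l})\big)&\text{if }k(w)\ge k_l,\\[2pt]
(Ky_{w,l},\ 0)&\text{if }k(w)<k_l .
\end{cases}
\]
The system consists of $A_0$ and one operator $A_{w,l}$ for each $w\in\mathbb W$ and each stage $l$. The nonzero components of $A_{w,l}$ are as follows:
\[
\begin{array}{c|cccc}
\text{variable}&X&Y_{w|k_{l-1}}&Y_{w|k_l}&t\\ \hline
\rule{0pt}{2.6ex}\text{component}&\eta Z_{w,k(w)}(X)&(\eta/r)\Psi_{w,l-1}&(\eta/r)\Psi_{w,l}&\gamma t-5\eps\psi_{w,l}
\end{array}
\]
For $l=0$ we put $\beta_{-1}=1$ and omit all other terms with index $l-1$.

\emph{The assumptions.} Fix $(w,l)$ and a direction, and put $a^2:=\|\dot y_{w,l-1}\|^2+\|\dot y_{w,l}\|^2$. By Lemma \ref{shift}(i), the two $Y$-components contribute at least $\eta a^2/2$ to the monotonicity form, minus at most two terms $\eta\dot\omega_{w,j}^2/2$ with $j\le k(w)$. By Proposition \ref{clock}(i), the $X$-component compensates for these terms. Since $|\dot\psi_{w,l}|\le150a$, inequality \eqref{amgm} shows that $A_{w,l}$ is monotone.

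Consider the point with $X=X^{w^*}$, with $Y_{w^*|k_l}=ry_l^*$ for all $l$, and with all other variables zero. Its squared norm is at most $1+Jr^2\le2$. It is a common zero by Proposition \ref{clock}(iii), because $y_{w,l}=y_l^*$ if $k(w)\ge k_l$, and $y_{w,l}=0$ otherwise.

We have $N\le K/r^2$ and $(p+1)/2\le s$. Lemma \ref{shift}(ii) and Proposition \ref{clock}(ii) therefore give
\begin{align*}
[A_{w,l}-A_0]&\le C\Big(\eta N^{(p+1)/2}+\frac{\eta K^s}{r^{p+1}}+\frac{\eta\sqrt K}rN^{p/2}+\frac\eps{r^p}\Big)\\
&\le C\Big(\frac{\eta K^s}{r^{p+1}}+\frac\eps{r^p}\Big)\le Cc_1\le1
\end{align*}
for small $c_1$. None of these constants depends on $n_0$ or $d$.

\emph{Safe points.} Assign the release time $j$ to the letter $w^*_j$, and the release time $k_l+\min\{j,K/2+1\}$ to the vector $u_{l,j}$. Let $\cD_k$ consist of the data with release time at most $k$. Call a point $k$-safe if:
\begin{itemize}
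\item[(S1)] $\|X\|>5$, or $X_{w^*|j}<\tau_*$ for all $j\ge k$; and
\item[(S2)] $|\la u_{l,j},V(y_{w^*,l})\ra|<\sigma$ for every $u_{l,j}$ with release time at least $k$.
\end{itemize}
By Lemma \ref{shift}(iv), a $k$-safe point satisfies
\begin{equation}\label{far}
\|y_{w^*,l}-y_l^*\|>1/9\quad\text{whenever }k\le k_l+K/2 .
\end{equation}
We now check the three conditions of Lemma \ref{random}.

(a) Fix $w$. The number $\min\{k,k(w)\}$ is determined by $\cD_k$. Near a $k$-safe point we have $Z_{w,k(w)}=Z_{w,\min\{k,k(w)\}}$, by Proposition \ref{clock}(iv). It remains to express each pair $(\Psi_{w,l},\psi_{w,l})$ near that point in terms of $\cD_k$.

If $k_l\ge k$, the pair equals $(Ky_{w,l},0)$. This is the definition when $k(w)<k_l$. When $k(w)\ge k_l$, the blocks involved are those of $w^*$. Then $\omega_{w,k_l}=0$ by Proposition \ref{clock}(iv), $\Pi_l=0$ by (S2), and $\beta_{l-1}=0$ by \eqref{far}.

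If $k_l<k$, then $\cD_k$ determines whether $k(w)\ge k_l$, and only that case needs attention. Let $l'\in\{l-1,l\}$. If $k>k_{l'}+K/2$, the whole frame of stage $l'$ belongs to $\cD_k$. Otherwise $\alpha_{l'}=1$ and $\beta_{l'}=0$ by \eqref{far}. By (S2), only the terms $j<k-k_{l'}$ of $\Pi_{l'}$ then survive. These terms, and the vector $u_{l',1}$, involve only data in $\cD_k$.

(b) Fix a point. If $\|X\|\le5$, at most $25/\tau_*^2$ coordinates of $X$ are at least $\tau_*$. Given $\cD_{k-1}$, any word of length at least $k$ is a prefix of $w^*$ with probability at most $1/n_0$. So (S1) fails with probability at most $25/(\tau_*^2n_0)$. Conditioning also on $w^*$ and arguing as in \eqref{cheb}, we see that (S2) fails with probability at most $9JK/(\sigma^2(d-K))$. The sum is at most $1/(4N)$ when $n_0$ and $d$ are large.

(c) We claim that a $(\delta,\eps)$-solution satisfies $\|y_{w^*,l}-y_l^*\|<1/24$ for every $l$. Argue by induction on $l$. Lemma \ref{force} gives a point within distance $\delta$ at which $\psi_{w^*,l}<1$. Passing to that point changes each $y_{w^*,l'}$ by at most $\delta/r\le1/72$. Since $\frac1{24}+\frac1{72}=\frac1{18}$, the induction hypothesis shows that $\beta_{l-1}=1$ there; for $l=0$ this holds by convention. Hence $\alpha_l<1$ there, and the solution satisfies $\|y_{w^*,l}-y_l^*\|<\frac1{36}+\frac1{72}=\frac1{24}$. This proves the claim. Since $N=k_{J-1}+K/2$, \eqref{far} shows that no $N$-safe point is a $(\delta,\eps)$-solution.
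\end{proof}

\subsection{The optimal complexity}

\begin{theorem}\label{main}
There is $c>0$ for which the following hold.
\begin{enumerate}
\item If $m\ge2$, $\delta\le cD$ and $\eps\le cLD^p$, then \eqref{main1} holds, with constants depending only on $p$ and $m$.
\item For the class of systems with $p=2$ and $B_i=0$, if $\eps\le cLD^2$ and $\delta\le\eps/(LD)$, then \eqref{main2} holds with absolute constants.
\end{enumerate}
In both cases the upper bound is attained by a deterministic method.
\end{theorem}
\begin{proof}
For (i), combine Theorems \ref{upper1} and \ref{lower1}. For (ii), apply Theorem \ref{upper2} with $\delta/8$ in place of $\delta$. Theorem \ref{lower2} applies because $\delta\le\eps/(LD)\le\sqrt{\eps/L}$.
\end{proof}

\begin{corollary}
Consider systems satisfying \textup{(H1)} and \textup{(H2)} with $p=2$, $B_i=0$ and $M$-Lipschitz operators $A_i$. Let $M\ge2LD$ and $\eps\le cLD^2$. The optimal number of calls needed to find $x$ with $\max_i\|A_i(x)\|\le\eps$ has order
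\[
\frac{L^{2/5}M^{2/5}D^{6/5}}{\eps^{4/5}}\quad\text{for fixed }m\ge2,\qquad
\frac{L^{4/5}M^{2/5}D^2}{\eps^{6/5}}\quad\text{in the worst case over }m .
\]
In particular, for $m\ge2$ there is no bound that is independent of both $M$ and the dimension.
\end{corollary}
\begin{proof}
An $(\eps/(2M),\eps/2)$-solution has all residuals at most $\eps$, which gives the upper bounds. Conversely, a point with all residuals at most $\eps$ is a $(\delta,\eps)$-solution for $\delta=2\eps/M$. For this $\delta$, the operators in Theorems \ref{lower1} and \ref{lower2} are Lipschitz with constant $M/2+LD\le M$. The last statement follows by letting $M\to\infty$.
\end{proof}

\section{Conclusions}

For a fixed number $m\ge2$ of inclusions and small tolerances, we have found the optimal oracle complexity at every order $p\ge2$. When the two tolerances are proportional, the exponent is twice that of a single inclusion. For second-order methods applied to equations, in the range of Theorem \ref{main}(ii), a hyperplane projection method gives the best possible bound independent of $m$. With proportional tolerances its exponent is three times that of a single equation.

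Several questions remain open. For $p\ge3$, Theorem \ref{lower2} shows that the exponent also increases when $m$ is unrestricted, but we have no matching method. That theorem uses $Jn_0^N+1$ operators, so it does not describe the transition between the two regimes as $m$ grows. It also does not cover an oracle that evaluates different operators at different points in a single call.

\end{document}
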